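# A Short Proof That Fictitious Play and the Averaged Replicator Equation Share the Shapley Triangle

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the theorem of Gaunersdorfer and Hofbauer on the general rock–scissors–paper game. Apart from the solution resting at the equilibrium, continuous-time fictitious play and the time averages of interior replicator solutions all have the same limit set, which is either the equilibrium or the whole Shapley triangle. The proof uses no linearization, sojourn times, return maps, or perturbation theory. It also shows that, when the triangle exists, these averages approach it at rate $O(\log t/t)$. *Journal of Economic Literature* Classification Numbers: C72, C73.

## 1. Introduction

This paper concerns two dynamics for a symmetric game with payoff matrix $A$. The first is *continuous-time fictitious play* (Brown, 1951),

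$$\dot z\in\frac{1}{\alpha+t}\,(BR(z)-z),\tag{CFP}$$

where $\alpha>0$ and $BR(z)$ is the set of mixed best replies to $z$. Taking $\log(1+t/\alpha)$ as the new time turns it into the *best response dynamics*

$$\dot z\in BR(z)-z.\tag{BR}$$

A *path* is a locally absolutely continuous curve in the strategy simplex that satisfies the inclusion for almost all $t\ge0$. Paths are not assumed to be unique or piecewise linear.

The second is the *replicator equation*

$$\dot x_i=x_i\,[(Ax)_i-x\cdot Ax].\tag{RE}$$

We consider its *interior* solutions, those with all $x_i>0$, and their time averages

$$z(t)=\frac1t\int_0^t x(s)\,ds.\tag{AR}$$

Gaunersdorfer and Hofbauer (1995, Theorem 2), henceforth GH, showed that BR and AR have the same limiting behavior in every rock–scissors–paper game, even when neither converges. Section 2 states their result and reviews the earlier arguments. Section 3 proves it by elementary calculus, without using any result from the literature.

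## 2. The Rock–Scissors–Paper Game

Let $S_3=\{x\in\mathbb R^3: x_i\ge0,\ \sum x_i=1\}$, with corners $e_i$, and count indices modulo 3. For arbitrary $\lambda_i,\mu_i>0$ put

$$A=\begin{pmatrix}0&-\mu_2&\lambda_3\\ \lambda_1&0&-\mu_3\\ -\mu_1&\lambda_2&0\end{pmatrix},\qquad\text{so that}\quad (Ax)_i=\lambda_{i-1}x_{i-1}-\mu_{i+1}x_{i+1}.\tag{2.1}$$

The sign of $\Delta=\lambda_1\lambda_2\lambda_3-\mu_1\mu_2\mu_3$ distinguishes three cases:

$$\text{(a) }\Delta>0,\qquad\text{(b) }\Delta=0,\qquad\text{(c) }\Delta<0.$$

The equilibrium $E\in S_3$ has coordinates

$$E_i=(\lambda_{i+1}\lambda_{i+2}+\lambda_{i+1}\mu_{i+2}+\mu_{i+1}\mu_{i+2})/\Sigma,$$

where $\Sigma>0$ normalizes their sum. Against $E$, every strategy earns $(AE)_i=v:=\Delta/\Sigma$. In case (c), the *Shapley triangle* $\Gamma$ is the union of the three segments joining the interior points of $S_3$ given by

$$A_1\propto(\mu_2\mu_3,\lambda_3\lambda_1,\lambda_1\mu_2),\quad A_2\propto(\lambda_2\mu_3,\mu_3\mu_1,\lambda_1\lambda_2),\quad A_3\propto(\lambda_2\lambda_3,\lambda_3\mu_1,\mu_1\mu_2).\tag{2.2}$$

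**Theorem.** *Let $z(t)$ be a BR path, a CFP path, or the time average of an interior solution of RE. In cases* (a) *and* (b), *$z(t)\to E$. In case* (c), *unless $z\equiv E$, the set of accumulation points of $z(t)$ as $t\to\infty$ is exactly $\Gamma$. The distance from $z(t)$ to its limit set is as follows.*

| | (a) | (b) | (c) |
|---|---|---|---|
| BR | $0$ after a finite time | $O(e^{-t})$ | $O(e^{-t})$ |
| CFP | $0$ after a finite time | $O(1/t)$ | $O(1/t)$ |
| AR | $O(1/t)$ | $O(1/t)$ | $O(\log t/t)$ |

This contains Theorem 2 of GH and the rates in their footnote 3. The restrictions to interior solutions and to $z\not\equiv E$ are implicit there. Both are necessary, since $E$ is a rest point and the faces of $S_3$ are invariant under RE.

Limiting polygons of this kind go back to Shapley (1964). GH give several proofs, and those for AR start from Zeeman's (1980) description of the global phase portrait of RE. One of them linearizes at the corners and computes sojourn times, following Gaunersdorfer (1992). The shortest route, and the closest to ours, combines their subsections 3.3 and 3.6; see also Hofbauer and Sigmund (1988) and Akin (1993). It uses Zeeman's theorem, and the fact that an orbit approaching the boundary spends most of its time near the corners, to place the accumulation points on $\Gamma$. A further argument is needed to see that they fill $\Gamma$. Viossat (2012, Section 2.1) sketches the BR part, including the reason why the switching times do not accumulate.

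Two later results are more general but do not contain the theorem. Hofbauer, Sorin, and Viossat (2009) show that AR is a perturbed solution of BR, so that its limit set is internally chain transitive for BR. This does not decide between $\{E\}$ and $\Gamma$. Biggar and Papadimitriou (2026) use return maps to show that a cycle of pure profiles in an $N$-player game is stable for BR if and only if it is stable for RE. Their result concerns an open set of initial states, rather than all of them.

We borrow three devices:

- The function $V$ and the integrated equation (3.7) come from GH (3.6 and 3.3).
- The differentiation of a maximum along BR paths is standard; see Harris (1998) and Hofbauer and Sorin (2006).
- The rescaling and Lyapunov function in 3.4 are due to Zeeman (1980); see also Hofbauer and Sigmund (1998, Section 7.7).

The simplification comes from two further computations. The derivative of $x_2\log x_3$ replaces the whole analysis of the flow near the boundary (3.5). One determinant shows, for both dynamics at once, that the limit set is all of $\Gamma$ (3.2). We have not found these two steps, or the resulting rate $O(\log t/t)$, in earlier work on this theorem.

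## 3. Proof of the Theorem

The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the payoffs and on the solution considered, but not on time.

**3.1. The maximal payoff.** Put $V(z)=\max_i(Az)_i$. If $h\ne0$ and $\sum h_i=0$, then going around the cycle we find an $i$ with $h_{i-1}>0\ge h_{i+1}$. For this $i$, (2.1) gives $(Ah)_i>0$. By compactness and homogeneity, $\max_i(Ah)_i\ge\kappa|h|$ for some $\kappa>0$. Taking $h=\pm(z-E)$ gives

$$V(z)\ge v+\kappa|z-E|,\qquad \min_i(Az)_i\le v.\tag{3.1}$$

Now assume case (c), so that $v<0$. The matrix $A$ maps the three vectors in (2.2) to $\Delta e_3$, $\Delta e_1$, $\Delta e_2$. On the plane $\sum z_i=1$, the three payoffs are therefore negative multiples of the barycentric coordinates with respect to $A_1,A_2,A_3$. Hence $\Gamma=\{V=0\}$ in this plane.

The function $V-v$ grows linearly along each ray from $E$. So the ray through $z\ne E$ meets $\Gamma$ in exactly one point $z^*$, and

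$$|z-z^*|=\frac{|V(z)|}{V(z)-v}\,|z-E|\le\frac{|V(z)|}{\kappa}.\tag{3.2}$$

**3.2 (BR, AR). Going around the triangle.** The following criterion will serve for both dynamics.

**Lemma.** *In case* (c), *let $z(t)\in S_3$ be locally absolutely continuous and satisfy $\dot z=b-z$ almost everywhere, where $b(t)\in S_3$. Suppose that, as $t\to\infty$,*

$$V(z)\to0\qquad\text{and}\qquad b_i\,(Az)_i\to0\quad(i=1,2,3).\tag{3.3}$$

*Then the limit set of $z$ is $\Gamma$.*

*Proof.* By (3.2), $z$ approaches $\Gamma$. So for large $t$ we have $z\ne E$ and $z_i\ge c$ for all $i$. The suitably oriented polar angle $\theta$ of $z$ about $E$ satisfies

$$\frac{|z-E|^2}{\sqrt3}\,\dot\theta=\det(E,z,b)=\sum_i b_i\,(E_{i+1}z_{i-1}-E_{i-1}z_{i+1})=\sum_i\frac{b_i}{\mu_{i+1}}\bigl(E_{i-1}(Az)_i+|v|\,z_{i-1}\bigr).$$

The last equality follows from (2.1) and $|v|=-(AE)_i$. By (3.3), the right side is eventually bounded below by a positive constant, so $\theta\to\infty$. Thus $z$ meets every ray from $E$ at arbitrarily late times. By (3.2), these meeting points converge to the point of $\Gamma$ on that ray. ∎

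**3.3 (BR, CFP). Best response paths.** Write $\dot z=b-z$ with $b\in BR(z)$. Both $z$ and $V(z)$ are Lipschitz in $t$. So at almost every time they are differentiable and this equation holds. Fix such a time, and suppose that $z\neq E$.

If $i$ is a pure best reply, the nonnegative function $V(z)-(Az)_i$ vanishes at this time, and hence so does its derivative. Thus

$$\dot V+V=(Ab)_i\qquad\text{for every pure best reply } i.$$

By (3.1), there are at most two pure best replies. If there were two, say $i$ and $i+1$, then $b$ would be supported on them and

$$(Ab)_{i+1}-(Ab)_i=\lambda_ib_i+\mu_{i+1}b_{i+1}>0,$$

a contradiction. So there is a single best reply $i$, and $b=e_i$, $(Ab)_i=0$. We conclude that $\dot V=-V$ at almost all times at which $V>v$.

In cases (a) and (b), $v\ge0$, so $V$ decreases whenever it exceeds its minimum $v$. Therefore

$$V(z(t))=\max\{v,\ e^{-t}V(z(0))\},$$

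and (3.1) gives convergence to $E$ at the stated rates.

In case (c), shift time so that $z(0)\ne E$. Then $e^{-t}V(z(0))$ never reaches $v<0$, so $V(z(t))=e^{-t}V(z(0))$ for all $t$. Since $b_i(Az)_i=b_iV(z)$, the Lemma applies, and (3.2) gives the rate. The assertions for CFP follow by the change of time.

**3.4 (RE). The product of the frequencies.** Let $x(t)$ be an interior solution, and put $L=|\log(x_1x_2x_3)|$. We claim that

$$L\le C\ \text{ in cases (a), (b)};\qquad L\ge ct-C\ \text{ in case (c), if }x(0)\ne E.\tag{3.4}$$

The positive numbers $q_i=\lambda_{i+1}\lambda_{i+2}+\mu_{i+1}\lambda_{i+2}+\mu_{i+1}\mu_{i+2}$ satisfy $\lambda_iq_i-\mu_{i+1}q_{i+1}=\Delta$. So for $B=A\operatorname{diag}(q_1,q_2,q_3)$ and $\sum h_i=0$,

$$h\cdot Bh=\Delta(h_1h_2+h_2h_3+h_3h_1)=-\tfrac12\Delta|h|^2.\tag{3.5}$$

Put $\sigma=\sum_j x_j/q_j$ and $y_i=x_i/(\sigma q_i)$, and let $p$ be the value of $y$ at $x=E$. Then $Ax=\sigma By$, the entries of $Bp$ are equal, and $\dot y_i/y_i=(Ax)_i-y\cdot Ax$. The relative entropy $H=\sum p_i\log(p_i/y_i)$ is nonnegative and vanishes only at $y=p$, that is, at $x=E$. By (3.5),

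$$\dot H=(y-p)\cdot Ax=\sigma\,(y-p)\cdot B(y-p)=-\tfrac12\Delta\,\sigma\,|y-p|^2.\tag{3.6}$$

In cases (a) and (b), $H$ is therefore bounded. In case (c), $H\ge H(0)>0$ keeps $y$ outside a neighborhood of $p$. Since $c\le\sigma\le C$, this gives $\dot H\ge c$. In all cases $H=\sum p_i|\log x_i|+O(1)$, and (3.4) follows.

**3.5 (AR). The time averages.** Dividing RE by $x_i$ and integrating gives

$$(Az(t))_i=m(t)+\frac{\log x_i(t)-\log x_i(0)}{t},\qquad m(t):=\frac1t\int_0^t x\cdot Ax\,ds.\tag{3.7}$$

In cases (a) and (b), the logarithms are bounded by (3.4). Hence (3.1) yields

$$\kappa|z-E|\le\max_i(Az)_i-\min_i(Az)_i=O(1/t).$$

There remains case (c) with $x(0)\ne E$, where we must estimate $m$. We have $x\cdot Ax=\sum_i(\lambda_i-\mu_{i+1})x_ix_{i+1}$. Separating the terms of $\dot x_2$ that contain $x_3$, we get

$$\dot x_2=x_1x_2\,[\lambda_1(1-x_2)+\mu_2x_2]+O(x_3)\ \ge\ c\,x_1x_2-Cx_3.$$

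Now consider

$$G=x_2\,|\log x_3|.$$

Since $\dot x_3/x_3$ is bounded, $0\le G\le C(1+t)$. We apply $u|\log u|\le1$, first to $u=x_3$ and then to $u=x_1x_2$, and finally use (3.4):

$$\dot G=\dot x_2|\log x_3|-x_2\frac{\dot x_3}{x_3}\ \ge\ c\,x_1x_2|\log x_3|-C\ \ge\ c\,x_1x_2L-C\ \ge\ c\,t\,x_1x_2-C.\tag{3.8}$$

Integrating over $[T,2T]$ and dividing by $T$ gives

$$\int_T^{2T}x_1x_2\,dt\le C\qquad\text{for all }T\ge1.$$

The same argument applies to $x_2x_3$ and $x_3x_1$. Summing over dyadic intervals, we obtain $m(t)=O(\log t/t)$.

Both $\max_i\log x_i$ and $x_i\log x_i$ are bounded, so (3.7) now gives

$$V(z)=m+O(1/t)=O(\log t/t),\qquad x_i(Az)_i=x_i\,m+O(1/t)\to0.$$

In the time variable $\log t$, the average satisfies $\dot z=x-z$. The Lemma, with $b=x$, shows that its limit set is $\Gamma$, and (3.2) gives the rate. ∎

## 4. Conclusion

In case (c), the two dynamics agree because of one quantity, the cumulative payoff of the strategy that is best in hindsight. For solutions that do not start at $E$, this quantity is $(\alpha+t)V(z)=\text{const}$ under fictitious play, and $tV(z)=O(\log t)$ under the replicator equation. In both cases $z$ is forced toward $\{V=0\}$, and the Lemma makes it go around. At no point do we need to know when, or in what order, a replicator orbit visits the corners.

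Two questions are left aside.

(1) Is the rate $\log t/t$ exact? We have proved only the upper bound.

(2) Can functions like $G$ replace return maps in higher dimensions? Natural test cases are the examples of Jordan (1993) and Shapley (1964), which GH treat separately from their theorem.
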